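# An Elementary Proof of Finite-Time Stabilization for a Class of Nonlinear Systems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the two finite-time stabilization theorems of Fenza, Labbadi and Ouzahra, including well-posedness and with the same settling-time bounds. The first concerns the Dirichlet heat equation under a set-valued sign feedback whose gain exceeds the supremum norm of the perturbation. The second concerns $\dot y=Ay+f(y)y+Bu$ in a Hilbert space, where $A$ generates a contraction semigroup, $B$ is bounded with $BB^*$ coercive, $f\le 0$ is scalar, and $y\mapsto -f(y)y$ is the sum of a maximal monotone map and a Lipschitz map. One inequality for the variation-of-constants formula yields existence, uniqueness and extinction in both cases. No theorem on maximal monotone operators or nonlinear semigroups is used.

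**Keywords:** finite-time stabilization; mild solutions; Lyapunov inequality; delayed approximation; heat equation.

## I. Introduction

This paper revisits the two main results of Fenza, Labbadi and Ouzahra [1, Theorems 3.2 and 3.4]. Each provides a feedback that brings every trajectory of an infinite-dimensional system to rest within an explicit time.

In finite dimensions, the Lyapunov theory of finite-time stability was developed in [5]. Homogeneous feedbacks for evolution equations were studied in [6]. In infinite dimensions the formal Lyapunov computation remains short. The work lies in constructing solutions for a non-Lipschitz feedback and justifying the computation along them.

For the abstract system, [1] does this through the theory in [7]. The argument needs the maximality of a sum of monotone operators, the nonlinear generation theorem with a Lipschitz perturbation, and the existence of strong solutions for regular data. It then applies a scalar comparison principle to those solutions and passes to the limit. The extended version [2] follows the same route, and the related 2026 papers [3], [4] also rest on maximal monotone theory.

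The proof below dispenses with all of these steps. Its contributions are the following.

- **Stabilization without regularity.** A Lyapunov inequality is proved directly for mild solutions (Lemma 1). The settling time of the abstract system is obtained by inserting $V(y)=\|y\|^\mu$.
- **One explicit construction for both systems.** The same inequality shows that a delayed scheme converges (Lemma 2). No resolvent or other implicit equation is solved.
- **Automatic continuity.** The hypothesis of [1] forces $f(y)y$ to be continuous and bounded on bounded sets (Lemma 3). A general everywhere defined maximal monotone map need have neither property. This is why the general theory can be avoided.

The saving is in what the proof depends on. The text of [1] is brief because it quotes the nonlinear theory, whereas here every nonlinear step is proved.

Several ingredients are classical. Lemma 1 is a Dini derivative argument in the spirit of [11], and its quadratic case is well known [12, Lemma 2.1]. Delayed approximations go back to Carathéodory and Tonelli. Lemma 2 adapts their use for monotone ordinary differential equations, as presented by Ramm [10] following Deimling. Existence theorems for semilinear monotone equations go back to Browder [8] and Kato [9]. The linearly decreasing barrier for the heat equation is the one in [1]; see [13] for background on extinction. We know of no reference for Lemma 3.

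### Notations

- $\mathcal H$ and $\mathcal U$ are real Hilbert spaces, with $\mathcal H\ne\{0\}$. Their norms are written $\|\cdot\|$.
- $\|\cdot\|_\infty$ is the essential supremum norm, $\mathbb R^+=[0,\infty)$, and $s^+=\max(s,0)$.
- $\sigma(s)=s/|s|$ for $s\neq0$, and $\sigma(0)=0$.
- $\operatorname{sign}(s)=\{\sigma(s)\}$ for $s\ne0$, and $\operatorname{sign}(0)=[-1,1]$.

## II. Problem Statement

Let $A$ generate a strongly continuous semigroup of contractions $S(t)$ on $\mathcal H$. Let $B:\mathcal U\to\mathcal H$ be bounded and linear, and let $f:\mathcal H\to(-\infty,0]$. The abstract system is
$$\dot y=Ay+f(y)y+Bu,\qquad y(0)=y_0. \tag{1}$$
With $F(y)=-f(y)y$, the assumptions of [1] are:

- **(H₁)** $F=F_1+F_2$, where $F_1:\mathcal H\to\mathcal H$ is maximal monotone and $F_2$ is Lipschitz with constant $\kappa>0$.
- **(H₂)** For some $\beta>0$, $\|B^*y\|^2\ge\beta\|y\|^2$ for all $y\in\mathcal H$.

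The perturbed heat system is posed in $\mathcal H=L^2(\Omega)$, where $\Omega\subset\mathbb R^n$ is a smooth bounded domain:
$$y_t=\Delta y+a(x)u+d,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0. \tag{2}$$
Here $a$ vanishes nowhere and $d\in L^\infty(\mathbb R^+\times\Omega)$. In [1] the perturbation depends on time only.

Solutions are understood as in [7, p. 64] and [2, Definitions 2 and 3]. A *strong solution* is continuous on $\mathbb R^+$, is locally absolutely continuous on $(0,\infty)$, and for a.e. $t$ lies in $D(A)$ and satisfies the equation. A *weak solution* is a locally uniform limit of strong solutions of the same equation with added forcing terms that tend to zero in $L^1_{\rm loc}(\mathbb R^+;\mathcal H)$.

For $g\in L^1_{\rm loc}(\mathbb R^+;\mathcal H)$, the *mild solution* of $\dot y=Ay+g$, $y(0)=y_0$, is the continuous function
$$y(t)=S(t)y_0+\int_0^tS(t-s)g(s)\,ds. \tag{3}$$
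We use the following textbook facts about this linear equation.

- **(L₁)** Every strong solution is given by (3). Conversely, (3) is a strong solution if $y_0\in D(A)$ and $g$ is $C^1$ [14, §4.2].
- **(L₂)** For the Dirichlet Laplacian, (3) is a strong solution for all $y_0\in L^2(\Omega)$ and $g\in L^2_{\rm loc}(\mathbb R^+;L^2(\Omega))$. The semigroup is contractive in $L^2$ and $L^\infty$, and $\|S(t)v\|_\infty\le(8\pi t)^{-n/4}\|v\|$ [15], [16].

**Remark 1.** Two misprints in [1] are read as the proofs there require.

First, the feedback in [1, (13)] lacks the minus sign present in [1, (11)]. Without that sign, nonzero solutions grow when $A=0$, $f=0$ and $B=I$.

Second, the gain $\rho$ in [1, Theorem 3.2] must be compared with the supremum norm of the perturbation, as it is in the settling-time bound. When $|\Omega|<1$, the printed $L^\infty(\mathbb R^+;\mathcal H)$ norm would allow a constant $d>\rho$, for which zero is not an equilibrium.

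## III. Main Results

### A. A Lyapunov inequality and a delayed scheme

**Lemma 1.** *Let $y$ be given by (3) on $[0,\tau]$. Let $V:[0,\tau]\times\mathcal H\to\mathbb R$ be $C^1$ near the graph of $y$, and suppose that $V(t,S(h)x)\le V(t,x)$ for all $t$, $x$ and $h\ge0$. Then, for $t\in[0,\tau]$,*
$$V(t,y(t))\le V(0,y_0)+\int_0^t\Big(\partial_tV(s,y(s))+\langle\nabla V(s,y(s)),g(s)\rangle\Big)ds. \tag{4}$$

*Proof.* Suppose first that $g$ is continuous. As $h\downarrow0$, formula (3) gives
$$y(t+h)=S(h)\big(y(t)+hg(t)\big)+o(h).$$
Since $V$ is Lipschitz near $(t,y(t))$ and does not increase under $S(h)$,
$$V(t+h,y(t+h))\le V\big(t+h,\,y(t)+hg(t)\big)+o(h).$$
Thus the left side of (4) minus the right side is a continuous function with nonpositive upper right Dini derivative. It vanishes at $0$, so it is nonpositive.

For general $g$, approximate in $L^1$ by continuous functions. The corresponding solutions converge uniformly to $y$, whose graph is compact, so both sides of (4) converge. ∎

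The choice $V=\|x\|^2$ gives
$$\|y(t)\|^2\le\|y_0\|^2+2\int_0^t\langle g(s),y(s)\rangle\,ds. \tag{5}$$
This also applies to differences of mild solutions, and from any initial time. In particular, $\|y\|$ is nonincreasing if $\langle g,y\rangle\le0$ a.e.

Now let $N:\mathbb R^+\times\mathcal H\to\mathcal H$ be such that $N(\cdot,z(\cdot))$ is strongly measurable for each continuous $z$. Assume that $N$ is bounded on bounded subsets of $\mathcal H$, uniformly in $t$, and that for some $\kappa\ge0$,
$$\langle N(t,x),x\rangle\ge0,\qquad \langle N(t,x)-N(t,z),x-z\rangle\ge-\kappa\|x-z\|^2. \tag{6}$$
For $h>0$, define
$$z_h(t)=S(t)y_0-\int_0^{(t-h)^+}S(t-s)N(s,z_h(s))\,ds. \tag{7}$$
The right side uses $z_h$ only up to time $t-h$. So (7) defines a continuous function explicitly, first on $[0,h]$, then on $[h,2h]$, and so on.

**Lemma 2.** *Under these assumptions, $z_h$ converges locally uniformly on $\mathbb R^+$ as $h\downarrow0$.*

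*Proof.* Fix $\tau>0$. Put $R=\|y_0\|+1$, and let $M$ bound $\|N(t,x)\|$ for $\|x\|\le R$. Let $y_h$ be given by (3) with forcing $g_h=-N(\cdot,z_h)$.

As long as $\|z_h\|\le R$, we have $\|y_h-z_h\|\le Mh$, and hence $\langle g_h,y_h\rangle\le M^2h$ by (6). For such times in $[0,\tau]$, (5) gives
$$\|z_h(t)\|\le(\|y_0\|^2+2M^2h\tau)^{1/2}+Mh.$$
For small $h$ this is less than $R$, so $\|z_h\|$ never reaches $R$ on $[0,\tau]$.

For small $h$ and $k$, put $\delta=M(h+k)$. The functions $y_h-y_k$ and $z_h-z_k$ differ by at most $\delta$. Hence, by (6),
$$\langle g_h-g_k,y_h-y_k\rangle\le\kappa\|z_h-z_k\|^2+2M\delta\le2\kappa\|y_h-y_k\|^2+2\kappa\delta^2+2M\delta.$$
By (5) and Gronwall's inequality, $\|y_h-y_k\|^2\le4\tau(\kappa\delta^2+M\delta)e^{4\kappa\tau}$ on $[0,\tau]$. So $y_h$, and with it $z_h$, is uniformly Cauchy. ∎

### B. Set-valued feedback for the perturbed system (2)

Assume that $\gamma:=\rho-\|d\|_\infty>0$. The feedback
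$$u\in-\frac{\rho}{a(x)}\operatorname{sign}(y) \tag{8}$$
gives the closed loop
$$y_t=\Delta y+d-\rho w,\quad w\in\operatorname{sign}(y)\ \text{a.e.},\quad y|_{\partial\Omega}=0,\quad y(0)=y_0. \tag{9}$$

**Theorem 3.1.** *If $\rho>\|d\|_\infty$, then (9) has exactly one strong solution for each $y_0\in L^2(\Omega)$.*

*Proof.* Take $N(t,v)=\rho\sigma(v)-d(t,\cdot)$, choosing $d$ so that $|d|\le\|d\|_\infty$ everywhere. This map is bounded and satisfies (6) with $\kappa=0$. Measurability holds because $\sigma(z(t))$ is the $L^2$ limit of $\tanh(jz(t))$ as $j\to\infty$.

Let $y$ be the limit in Lemma 2, and put $Q=(0,\tau)\times\Omega$. Along a sequence $h\to0$, we have $z_h\to y$ a.e. in $Q$ and $\sigma(z_h)\rightharpoonup w$ in $L^2(Q)$. Then $|w|\le1$, and $w=\sigma(y)$ a.e. where $y\ne0$. Taking weak limits in (7) gives (3) with $g=d-\rho w$. By (L₂), $y$ is a strong solution.

Uniqueness follows from (L₁) and (5), since any two solutions satisfy $(w-\tilde w)(y-\tilde y)\ge0$ a.e. ∎

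**Theorem 3.2** ([1, Theorem 3.2]). *Let $\gamma=\rho-\|d\|_\infty>0$.*

1. *If $y_0\in L^\infty(\Omega)$, the solution of (9) satisfies $\|y(t)\|_\infty\le(\|y_0\|_\infty-\gamma t)^+$. Its settling time is at most $\|y_0\|_\infty/\gamma$.*
2. *Let $y_0\in L^2(\Omega)$ and $\theta>0$. Apply $u=0$ on $[0,\theta]$ and (8) afterwards. Then $y(\theta)\in L^\infty(\Omega)$, and $y(t)=0$ for $t\ge\theta+\|y(\theta)\|_\infty/\gamma$.*

*Proof. Case 1.* Put $\tau=\|y_0\|_\infty/\gamma$ and $r(t)=\|y_0\|_\infty-\gamma t$. For $t\in[0,\tau]$, let
$$V(t,v)=\int_\Omega\big((|v|-r(t))^+\big)^2dx.$$
This function is $C^1$, because the integrand has a Lipschitz gradient in $(t,v)$ and $\Omega$ is bounded. It is the squared $L^2$ distance from $v$ to the set $\{\|\cdot\|_\infty\le r(t)\}$. The $L^2$ contraction $S(h)$ maps that set into itself, so it does not increase $V$.

With $g=d-\rho w$, the integrand in (4) equals
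$$2\int_\Omega(|y|-r)^+\big(\gamma+\sigma(y)d-\rho\big)\,dx\le0.$$
Since $V(0,y_0)=0$, Lemma 1 gives $|y(t)|\le r(t)$ on $[0,\tau]$. Thus $y(\tau)=0$. The solution then stays at zero by (5), because $\langle g,y\rangle\le0$.

*Case 2.* By (3) and (L₂),
$$\|y(\theta)\|_\infty\le(8\pi\theta)^{-n/4}\|y_0\|+\theta\|d\|_\infty.$$
Apply Case 1 from time $\theta$. ∎

**Remark 2.** The waiting period can be omitted. If (8) acts from time $0$, then $|g|\le2\rho$, so the last estimate holds with $2\rho$ in place of $\|d\|_\infty$. Hence every solution of (9) with $L^2$ data vanishes in finite time.

### C. Finite-time stabilization of the nonlinear system (1)

This subsection is independent of Subsection B. Fix $\mu\in(0,1)$ and use the feedback
$$u(y)=-\|B^*y\|^{-\mu}B^*y,\qquad u(y)=0\ \text{ if }B^*y=0. \tag{10}$$
With $G(y)=-Bu(y)$ and $N=F+G$, the closed loop is
$$\dot y=Ay-N(y),\qquad y(0)=y_0. \tag{11}$$

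**Lemma 3.** *Under (H₁), the map $F(y)=-f(y)y$ is continuous and bounded on bounded sets.*

*Proof.* The map $P=F+\kappa I$ is monotone, and $P(x)=p(x)x$ with $p=\kappa-f>0$. Its graph is closed. Indeed, if $x_j\to x$ and $F_1(x_j)\to\xi$, then $\langle\xi-F_1(z),x-z\rangle\ge0$ for all $z$, so $\xi=F_1(x)$ by the definition of maximality.

Since $\|x\|P(x)=\|P(x)\|x$, monotonicity gives
$$\|P(x)\|\,\langle x,z-x\rangle\le\|P(z)\|\,\|x\|\,\|z-x\|. \tag{12}$$
We use this twice, to move from an arbitrary point to a fixed line. Fix a unit vector $e$. Given $y$ with $r=\|y\|>0$, choose $v=\pm re$ with $\langle y,v\rangle\ge0$, and put $m=2(y+v)$. Then
$$\langle y,m-y\rangle=r^2+2\langle y,v\rangle\ge r^2,\qquad \|y\|\,\|m-y\|\le3r^2,$$
$$\langle m,8v-m\rangle=8r^2+8\langle y,v\rangle\ge8r^2,\qquad \|m\|\,\|8v-m\|\le32r^2.$$
Therefore (12) yields
$$\|P(y)\|\le3\|P(m)\|\le12\|P(8v)\|. \tag{13}$$

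On the line $\mathbb Re$, the map $P$ is a nondecreasing real function with closed graph, so it is continuous there. Also $P(0)=0$. By (13), $P$ is bounded on bounded sets and continuous at $0$.

Finally, let $x_j\to x\ne0$. The numbers $p(x_j)=\|P(x_j)\|/\|x_j\|$ are eventually bounded, and closedness of the graph forces each cluster value to equal $p(x)$. Thus $P(x_j)\to P(x)$. ∎

**Theorem 3.3.** *Let $A$ generate a contraction semigroup, let $f\le0$, and assume (H₁). For each $y_0\in\mathcal H$, system (11) has exactly one weak solution. It is the unique continuous solution of*
$$y(t)=S(t)y_0-\int_0^tS(t-s)N(y(s))\,ds. \tag{14}$$

*Proof.* The map $G$ is the gradient of the convex $C^1$ function $\|B^*y\|^{2-\mu}/(2-\mu)$, so it is continuous and monotone. Also $\|G(y)\|\le\|B\|^{2-\mu}\|y\|^{1-\mu}$. By Lemma 3, $N$ is continuous and bounded on bounded sets. It satisfies (6), because $N+\kappa I$ is monotone and
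$$\langle N(y),y\rangle=-f(y)\|y\|^2+\|B^*y\|^{2-\mu}\ge\|B^*y\|^{2-\mu}. \tag{15}$$
Lemma 2 and dominated convergence in (7) give a solution $y$ of (14). It is unique by (5), (6) and Gronwall's inequality.

It remains to match the two notions of solution. A weak solution satisfies (14), by (L₁) and passage to the limit. Conversely, choose $y_{0,j}\in D(A)$ tending to $y_0$, and $C^1$ functions $g_j$ tending locally uniformly to $-N(y)$. The corresponding functions $y_j$ in (3) tend locally uniformly to $y$. By (L₁), they are strong solutions of the equation in (11) with added forcing $g_j+N(y_j)$, which tends to zero in $L^1_{\rm loc}$. So $y$ is a weak solution. ∎

**Theorem 3.4** ([1, Theorem 3.4]). *Assume the hypotheses of Theorem 3.3 and (H₂). Under the feedback (10), the solution of (1) satisfies, for every $y_0\in\mathcal H$ and $t\ge0$,*
$$\|y(t)\|^\mu\le\big(\|y_0\|^\mu-\mu\beta^{1-\mu/2}\,t\big)^+.$$
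*Hence the origin is globally finite-time stable, with settling time*
$$T\le\frac{\|y_0\|^\mu}{\mu\,\beta^{1-\mu/2}}.$$

*Proof.* By (5) and (15), $\|y\|$ is nonincreasing. So if $y(t)\ne0$, then $y$ has no zero on $[0,t]$, and Lemma 1 applies there to $V(x)=\|x\|^\mu$. Using (15) and (H₂),
$$0<\|y(t)\|^\mu\le\|y_0\|^\mu-\mu\int_0^t\frac{\langle N(y),y\rangle}{\|y\|^{2-\mu}}\,ds\le\|y_0\|^\mu-\mu\beta^{1-\mu/2}\,t.$$
If $y(t)=0$, there is nothing to prove. ∎

### D. Application: heat equation

The example in [1] has $\mathcal H=\mathcal U=L^2(0,1)$, the Dirichlet Laplacian as $A$, and $Bv=\sqrt a\,v$, where $a\in L^\infty(0,1)$ and $a\ge\beta>0$. Its nonlinearity is
$$F(y)=\frac{G(y)}{1+\|B^*y\|^2}.$$
For nonconstant $a$ this is not a scalar multiple of $y$, so the example falls outside the literal statement of Theorem 3.4. The proof still applies. Write
$$N(y)=2G(y)-\psi(\|B^*y\|)BB^*y,\qquad \psi(s)=\frac{s^{2-\mu}}{1+s^2}.$$
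The last term of $N$ is Lipschitz, since $\psi(s)$ and $s\psi'(s)$ are bounded. Thus $N$ is continuous, is bounded on bounded sets, and satisfies (6) and $\langle N(y),y\rangle\ge\|B^*y\|^{2-\mu}$. Theorems 3.3 and 3.4 use only these properties of $N$, so their conclusions hold for this example.

## IV. Conclusions

Both stabilization theorems of [1], together with the well-posedness they require, follow from inequality (4) and the explicit scheme (7). The squared norm gives existence and uniqueness. The power $\|y\|^\mu$ and the squared distance to a shrinking $L^\infty$ ball give the two settling times. Maximality in (H₁) is used once, to show that a graph is closed. The method relies on the linearity of $A$ and the boundedness of $B$, and does not address boundary control.
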